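\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\F{\mathbb{F}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\K{\mathbf{K}}
\def\A{\mathscr{A}}
\def\C{\mathscr{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title[Rank tests for CS-TSSOS]{Rank tests for CS-TSSOS: sharp thresholds for certifying optimality from blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

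\begin{abstract}
This work studies when small ranks of the moment blocks in the CS-TSSOS hierarchy certify global optimality. We consider the strongest relaxation of order $d\ge2$, obtained with maximal chordal extensions at the stabilized sparse order. Our sharp results concern the minimization of polynomials of degree at most $2d$ in $\pm1$ variables. Rank-one blocks certify optimality for all instances with one clique of size $n$ if and only if $n\le3d+1$ ($n\le8$ for $d=2$). They do so for all instances with cliques of size at most $n$ if and only if $n\le2d+1$. Higher ranks are governed by covering codes. For $d<n\le2d$, the least block rank at which the test fails, plus two, lies between the minimum sizes of a code and of a linear code of covering radius at most $n-d-1$. Hence blocks of rank $r$, $2\le r\le n$, need the order $n/2+\Theta(\sqrt r)$. For general problems in real variables, the order $n/2+O(r)$ plus half the degree of the constraints suffices, provided that the objective has degree at most $2d-2r$. Our examples also show that the rank-one criterion proposed together with CS-TSSOS is not valid as stated.
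\end{abstract}

\maketitle

\section{Introduction}
This paper is about certifying optimality and extracting minimizers when only some diagonal blocks of the moment matrices are computed. Consider the polynomial optimization problem (POP)
\[
(\mathrm{Q}):\quad \rho^*=\inf\{f(\x):\x\in\K\},\qquad
\K=\{\x : g_1(\x)\ge0,\dots,g_m(\x)\ge0\}.
\]
The moment-SOS hierarchy \cite{Las01} bounds $\rho^*$ from below by semidefinite programs. If an optimal moment matrix has rank one, or is flat, then the bound is exact and minimizers can be read off \cite{CF96,HL05}. These tests are valid whatever the number of variables.

The CS-TSSOS hierarchy of Wang, Magron, Lasserre and Mai \cite{WMLM} groups the variables into cliques and then keeps only some blocks of the moment matrix of each clique. In \cite[Section~4.3]{WMLM} it is stated that optimality is certified once all blocks of the order-one moment matrices have rank one. The first research direction in \cite[Section~6]{WMLM} asks for an extraction procedure that works from partial moment matrices.

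The natural quantity to inspect is the \emph{block rank}, i.e., the largest rank of a moment block. Indeed, a measure on $r$ orbits of the group of sign symmetries has block rank at most $r$, although its full moment matrix may have a huge rank. We ask for the converse: \emph{from which relaxation order on does block rank at most $r$ imply that the bound is exact?}

\medskip
\paragraph{\textbf{Related work on rank tests}}
For correlative sparsity alone, extraction criteria are given in \cite{Las06,NQTZ,FF25}; see also \cite{Sun26}. They involve the whole moment matrix of a clique. One may apply such criteria to CS-TSSOS after filling in zeros, but flatness can then require an order larger than the clique size. This happens already for the uniform measure on $\{\pm1\}^n$. In the dense homogeneous setting, Blekherman \cite{Ble12,Ble15} determined the least rank of a positive semidefinite (PSD) moment matrix without a representing measure. Our question is the analogue for blocks. The use of a signed measure with one negative weight in Proposition~\ref{prop-code} follows his work.

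\medskip
\paragraph{\textbf{Related work on binary problems}}
Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} turn unsatisfiable parity systems into moment matrices made of rank-one blocks. Their results imply that the order we are looking for is $\Omega(n)$, even for cubic objectives, but do not determine it. Our rank-one examples apply their construction to extremal parity systems. On the other side, a polynomial of degree $D$ on $\{\pm1\}^n$ is always minimized exactly at the order $\lceil(n+D-1)/2\rceil$ \cite{FSP16,STKI}. From \cite{FSP16} we borrow the idea of translating a principal submatrix into the low-degree part of the moment matrix. We know of no earlier sharp threshold for block ranks, nor of a link between this question and covering codes.

\medskip
\paragraph{\textbf{Contribution}}
We work with the order $d\ge2$, maximal chordal extensions and the stabilized sparse order. A \emph{binary problem} has $\pm1$ variables, no further constraints, and an objective of degree at most $2d$. Put
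\[
N_2:=8,\qquad N_d:=3d+1\quad(d\ge3).
\]

$\bullet$ For block rank one, extraction reduces to a linear system over $\F_2$. The system is always solvable if the cliques have size at most $N_d$ and the separators have size at most $2d$ (Theorem~\ref{thm-one}). This holds for general POPs, with an extra condition on the diagonal entries when $d$ is odd. Both size bounds are optimal (Theorem~\ref{thm-one-sharp}). The criterion of \cite[Section~4.3]{WMLM} fails for a quartic in nine variables, and also for a problem with quadratic data.

$\bullet$ For binary problems with cliques of size at most $n$, where $d<n\le2d$, the least block rank that fails to certify optimality lies between $\kappa-2$ and $\kappa_{\rm lin}-2$ (Theorem~\ref{thm-main}). Here $\kappa$ and $\kappa_{\rm lin}$ are the minimum sizes of a code and of a linear code of length $n$ and covering radius at most $n-d-1$. The order from which block rank at most $r$ certifies optimality for all binary problems is then as follows, for $n\ge9$ (Corollary~\ref{cor-order}).
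\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
block rank&one clique of size $n$&cliques of size at most $n$\\
\hline
$r=1$&$\lceil(n-1)/3\rceil$&$\lceil(n-1)/2\rceil$\\
\hline
$2\le r\le n$&\multicolumn{2}{c|}{$n/2+\Theta(\sqrt r)$}\\
\hline
$n\le r\le2^n$&\multicolumn{2}{c|}{$n/2+\Theta\big(\sqrt{n\log(2r/n)}\big)$}\\
\hline
\end{tabular}
\end{center}

$\bullet$ For general POPs with cliques of size at most $n$ and $\deg f\le2d-2r$, block rank at most $r$ certifies optimality from the order $n/2+O(r)+\max_j\lceil\deg(g_j)/2\rceil$ on (Theorem~\ref{thm-real}). The coefficient $1/2$ is optimal for every $r\ge2$. At a fixed order, deciding exactness is NP-hard for constrained problems of block rank two (Proposition~\ref{prop-hard}).

\medskip
Section~\ref{sec-prelim} collects the background. Section~\ref{sec-one} treats blocks of rank one and Section~\ref{sec-high} treats higher ranks. Section~\ref{sec-conc} lists what remains open.

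\section{Notation and Preliminaries}\label{sec-prelim}
For an index set $I$, let $\N^I_d$ be the set of exponents supported in $I$ of degree $|\alpha|\le d$. The \emph{parity} $\bar\alpha$ of $\alpha$ is its reduction modulo $2$. Elements of $\F_2^I$ are called \emph{words} and are identified with $0/1$ exponents and with subsets of $I$. We write $\oplus$ for their sum modulo $2$, $|a|$ for the weight, and $B(z,d)=\{a:|a\oplus z|\le d\}$ for a Hamming ball. A \emph{character} of a subspace is a homomorphism to $\{\pm1\}$. For a sequence $\y$, the linear functional $L_\y$ sends $\x^\alpha$ to $y_\alpha$.

\subsection{The CS-TSSOS hierarchy}
We recall the construction of \cite{WMLM}. Let $I_1,\dots,I_p$ be the maximal cliques of a chordal extension of the correlative sparsity graph. Order them so that each \emph{separator} $S_l:=I_l\cap(I_1\cup\dots\cup I_{l-1})$, $l\ge2$, lies in some $I_{l'}$ with $l'<l$. Each term of $f$ is supported in a clique, and each $g_j$ is assigned to a clique containing its variables. The polynomial $g_0=1$ is assigned to every clique. Put
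\[
\omega:=\max_l|I_l|,\qquad d_j:=\lceil\deg(g_j)/2\rceil,\qquad d_\K:=\max_jd_j,
\]
and let $\A$ be the union of the supports of $f,g_1,\dots,g_m$. Throughout, $d\ge\max\{2,\deg(f)/2,d_\K\}$.

For $g_j$ assigned to $I_l$ there is a graph on $\N^{I_l}_{d-d_j}$. We put a loop at each node to account for diagonal entries. Initially $\beta$ and $\gamma$ are joined if $j=0$ and $\beta+\gamma$ is even or lies in $\A$. The current support is the union of the sets $\beta+\gamma+\supp(g_j)$ over the edges of all graphs. One step joins $\beta$ and $\gamma$ whenever $\beta+\gamma+\supp(g_j)$ meets this support, and then takes a chordal extension within the connected components. The relaxation of sparse order $k$ uses the graphs after $k$ steps. It requires the submatrices of the moment and localizing matrices indexed by their maximal cliques to be PSD.

Unless stated otherwise, every connected component is completed and the process runs until it stabilizes. Let $\C$ be the final support. It contains $\A$ and the even exponents in each $\N^{I_l}_{2d}$. The connected components for $j=0$ are the \emph{blocks}, and stability gives
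\begin{equation}\label{eq-block}
\beta,\gamma\in\N^{I_l}_d\text{ lie in the same block}\iff\beta+\gamma\in\C.
\end{equation}
If we set $y_\alpha=0$ outside $\C$, then all entries between different components vanish, in the localizing matrices as well. So the relaxation reads
\begin{equation}\label{eq-relax}
\rho_d=
\begin{cases}
\inf&L_\y(f)\\
\text{s.t.}&L_\y(g_jq^2)\ge0\quad(g_j\text{ assigned to }I_l,\ \supp(q)\subseteq\N^{I_l}_{d-d_j}),\\
&y_{0}=1,\quad y_\alpha=0\ \ (\alpha\notin\C).
\end{cases}
\end{equation}
It is \emph{exact} if $\rho_d=\rho^*$. By \cite[Section~3.2]{WMLM}, the parities of $\C$ lie in the span of the parities of $\A$.

\begin{definition}
The \emph{block rank} of a feasible $\y$ is the largest rank of a matrix $(y_{\beta+\gamma})$ in which $\beta,\gamma$ range over one block of one clique.
\end{definition}

\subsection{Blocks and parities}
Let $E_l$ be the set of words of $\F_2^{I_l}$ that belong to $\C$.

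\begin{lemma}\label{lm-split}
If $a$, $b$ and $a\oplus b$ have weight at most $2d$, then there are words $u,v,w\subseteq a\cup b$ of weight at most $d$ with $u\oplus v=a$ and $v\oplus w=b$.
\end{lemma}
\begin{proof}
Start with $u=a\setminus b$, $v=a\cap b$ and $w=b\setminus a$. Any two of these sets have total size at most $2d$. If one has size $d+h$ with $h>0$, choose $h$ of its elements and add them modulo $2$ to all three sets.
\end{proof}

\begin{lemma}\label{lm-parity}
An exponent $\alpha\in\N^{I_l}_{2d}$ lies in $\C$ if and only if $\bar\alpha\in E_l$. If $a,b\in E_l$ and $|a\oplus b|\le2d$, then $a\oplus b\in E_l$. In particular, $E_l$ is a subspace when $|I_l|\le2d$.
\end{lemma}
\begin{proof}
If $\alpha_i\ge2$, write $\alpha=(\beta+2e_i)+\gamma$ with $|\beta|\le d-2$ and $|\gamma|\le d$. The nodes $\beta$ and $\beta+2e_i$ lie in the same block. By \eqref{eq-block}, $\alpha\in\C$ if and only if $\alpha-2e_i\in\C$, which proves the first claim. For the second, take $u,v,w$ from Lemma~\ref{lm-split}. By the first claim, both $u$ and $w$ lie in the block of $v$. Hence $u\oplus w=a\oplus b$ lies in $E_l$.
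\end{proof}

\subsection{Binary problems}\label{sec-binary}
In a binary problem, the constraints $\pm(1-x_i^2)\ge0$ are assigned to every clique containing $i$. We prescribe the cliques by adding the redundant constraints $|I_l|-\sum_{i\in I_l}x_i^2\ge0$. The localizing conditions then say precisely that $y_\alpha=y_{\bar\alpha}$. Thus nodes of equal parity give equal rows. After deleting repeated rows and columns, the block of a word $z$ becomes
\begin{equation}\label{eq-list}
(y_{a\oplus b})_{a,b\in E_l\cap B(z,d)}.
\end{equation}
If $E_l$ is a subspace, then the matrix \eqref{eq-list}, when nonempty, is such a reduced block for \emph{every} center $z\in\F_2^{I_l}$. Its nodes are the words $a\oplus z$.

\subsection{Covering codes}
For $T\subseteq\F_2^n$, let $\rad(T)$ be the least radius of a ball containing $T$, and put
\[
R(n,h):=\max\{\rad(T):T\subseteq\F_2^n,\ |T|\le h\}.
\]
This number is nondecreasing in $n$ and $h$, and $R(n,2)=\lceil n/2\rceil$.

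Replace each center by its complement. Then $\rad(T)>d$ says that every word is within distance $n-d-1$ of $T$, i.e., that $T$ has \emph{covering radius} at most $n-d-1$; see \cite{CHLL}. For $d<n$, let $\kappa(n,d)$ be the least size of such a set, and $\kappa_{\rm lin}(n,d)$ the least size of such a subspace. Then
\begin{equation}\label{eq-cover}
R(n,h)\le d\iff h<\kappa(n,d).
\end{equation}

Put $\Delta(n,h):=\sqrt h$ for $h\le n$ and $\Delta(n,h):=\sqrt{n\log_2(2h/n)}$ for $h\ge n$.
\begin{theorem}[Spencer \cite{Spe85}]\label{thm-spencer}
There is an absolute constant $c_0$ such that for all $v_1,\dots,v_h\in\{\pm1\}^n$, some $z\in\{\pm1\}^n$ satisfies $|\langle v_i,z\rangle|\le c_0\Delta(n,h)$ for every $i$.
\end{theorem}
The Hamming distance between $v$ and $z$ is $(n-\langle v,z\rangle)/2$. Hence
\begin{equation}\label{eq-spencer}
R(n,h)\le n/2+c_0\Delta(n,h)/2.
\end{equation}

\section{Blocks of rank one}\label{sec-one}
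\subsection{Extracting a solution}
Let $\y$ be feasible with block rank one, and put $t_i:=\sqrt{y_{2e_i}}$. We use the condition
\begin{equation}\label{eq-diag}
y_{2\beta}=t^{2\beta}\qquad(\beta\in\N^{I_l}_d,\ l=1,\dots,p).
\end{equation}
It is automatic for binary problems. It is also automatic for even $d$: the even nodes lie in the block of $0$, so $y_{2\beta+2\gamma}=y_{2\beta}y_{2\gamma}$ for $|\beta|,|\gamma|\le d/2$.

Under \eqref{eq-diag}, the $2\times2$ principal minors give $y_\alpha=\pm t^\alpha$ for all $\alpha\in\C$. Consider the system
\begin{equation}\label{eq-sign}
s^\alpha=\sign(y_\alpha)\qquad(\alpha\in\A,\ t^\alpha\ne0)
\end{equation}
in the unknowns $s_i\in\{\pm1\}$. It is a linear system over $\F_2$.

\begin{proposition}\label{prop-extract}
Let $\y$ be an optimal solution of \eqref{eq-relax} that has block rank one and satisfies \eqref{eq-diag}.
\begin{enumerate}
\item If $s$ solves \eqref{eq-sign}, then the relaxation is exact and $(s_it_i)_i$ is a global minimizer.
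\item Suppose that all optimal solutions have block rank one and that $(\mathrm Q)$ has a minimizer. If the relaxation is exact, then \eqref{eq-sign} is solvable.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The point $\x=(s_it_i)_i$ satisfies $\x^\alpha=y_\alpha$ for all $\alpha\in\A$. Hence $g_j(\x)=L_\y(g_j)\ge0$ and $f(\x)=\rho_d\le\rho^*$.

(2) Let $\x$ be a minimizer. Put $y'_\alpha=\x^\alpha$ on $\C$ and $y'_\alpha=0$ elsewhere. Then $\y'$ and $(\y+\y')/2$ are optimal. So corresponding blocks of $\y$ and $\y'$ are nonnegative multiples of one PSD matrix. The blocks containing $0$ coincide because $y_0=y'_0=1$, which gives $x_i^2=t_i^2$. By \eqref{eq-diag} all diagonals coincide, and therefore $\y=\y'$. The signs of $\x$ solve \eqref{eq-sign}.
\end{proof}

Part (1) only uses edges of the initial graphs. It therefore holds at every sparse order and for every chordal extension.

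\subsection{When rank one suffices}
A \emph{closed signing} is a set $E\ni0$ of words of weight at most $2d$, together with a map $\varepsilon:E\to\{\pm1\}$, such that
\[
a,b\in E,\ \ |a\oplus b|\le2d\quad\Longrightarrow\quad a\oplus b\in E,\ \ \varepsilon(a\oplus b)=\varepsilon(a)\varepsilon(b).
\]
The next proof uses the double counting behind Plotkin's bound for codes.

\begin{lemma}\label{lm-signing}
Let $(E,\varepsilon)$ be a closed signing in $\F_2^n$ with $n\le N_d$. Then $E$ contains all words of weight at most $2d$ in its span, and $\varepsilon$ extends to a character of that span.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_h\in E$ have a sum $c$ of weight at most $2d$. It suffices to show that $c\in E$ and $\varepsilon(c)=\prod_i\varepsilon(a_i)$. Take a counterexample with $h$ minimal. Then $h\ge3$. Any two of the $a_i$ are at distance at least $2d+1$, since otherwise they could be replaced by their sum. Each coordinate contributes at most $2$ to the three distances among $a_1,a_2,a_3$. Thus $2n\ge6d+3$, i.e., $n\ge3d+2$.

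Only the case $d=2$, $n=8$ remains. Take $a_1,\dots,a_4$ if $h\ge4$, and $a_1,a_2,a_3,c$ if $h=3$. These are four words of weight at most $4$ at mutual distances at least $5$. At least two of the six pairs have weights of equal parity, and hence distance at least $6$. So the six distances sum to at least $32$. A coordinate contributes at most $4$, with equality only if it lies in exactly two of the words. This must hold for all eight coordinates, so all four weights equal $4$. Then all six distances are at least $6$ and their sum exceeds $32$, a contradiction.
\end{proof}

\begin{theorem}\label{thm-one}
Assume that $\omega\le N_d$ and $|S_l|\le2d$ for all $l$. If an optimal solution of \eqref{eq-relax} has block rank one and satisfies \eqref{eq-diag}, then \eqref{eq-sign} is solvable and the relaxation is exact.
\end{theorem}
\begin{proof}
Discard the coordinates with $t_i=0$, as they do not occur in \eqref{eq-sign}. For the remaining $\alpha\in\C$, put $\varepsilon(\alpha)=\sign(y_\alpha)$. With $\alpha=(\beta+2e_i)+\gamma$ as in Lemma~\ref{lm-parity}, rank one gives
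\[
y_\alpha\,y_{2\beta}=y_{\alpha-2e_i}\,y_{2\beta+2e_i}.
\]
Hence $\varepsilon(\alpha)=\varepsilon(\bar\alpha)$. For $u,v,w$ as in Lemma~\ref{lm-split}, rank one gives $y_{u+v}\,y_{v+w}=y_{2v}\,y_{u+w}$. So each $(E_l,\varepsilon)$ is a closed signing. By Lemma~\ref{lm-signing}, $\varepsilon$ extends to a character $\chi_l$ of the span $C_l$ of $E_l$.

We choose $s$ clique by clique so that $s^a=\varepsilon(a)$ for all $a\in E_l$. Suppose that this is done for the cliques before $I_l$. A word $a\in C_l$ supported in $S_l$ has weight at most $2d$, so it lies in $E_l$ by Lemma~\ref{lm-signing}. It then lies in $E_{l'}$ for an earlier clique $I_{l'}\supseteq S_l$, whence $s^a=\chi_l(a)$. Thus $\chi_l$ and the character $a\mapsto s^a$ of $\F_2^{S_l}$ agree where both are defined. They have a common extension to $\F_2^{I_l}$, which defines $s$ on $I_l$. Now apply Proposition~\ref{prop-extract}(1).
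\end{proof}

\subsection{When rank one fails}
Call distinct nonzero words $a_1,\dots,a_h$ \emph{isolated} if no three of them sum to zero, and if they are exactly the nonzero words of their span that have weight at most $2d$ and are supported in a clique.

\begin{lemma}\label{lm-isolated}
Let $a_1,\dots,a_h$ be isolated with $a_1\oplus\dots\oplus a_h=0$. Consider the binary problem with objective $f=-\sum_ic_i\x^{a_i}$, where $\prod_ic_i<0$. Then \eqref{eq-relax} has a unique optimal solution, this solution has block rank one, and $\rho^*-\rho_d\ge2\min_i|c_i|$.
\end{lemma}
\begin{proof}
The nonzero words of $E_l$ are the $a_i$ supported in $I_l$. Three different parities in one block would yield three of them with sum zero. So each reduced block is $(1)$ or
$\left(\begin{smallmatrix}1&y_{a_i}\\y_{a_i}&1\end{smallmatrix}\right)$, and every $i$ occurs. The feasible set is therefore the box $|y_{a_i}|\le1$. The unique optimum is $y_{a_i}=\sign(c_i)$, with value $-\sum_i|c_i|$. On the other hand, $\prod_i\x^{a_i}=1$ at every $\pm1$ point, so $\x^{a_i}\ne\sign(c_i)$ for some $i$.
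\end{proof}

\begin{theorem}\label{thm-one-sharp}
Let $d\ge2$. In each of the following cases there is a binary problem whose relaxation \eqref{eq-relax} is not exact, although its unique optimal solution has block rank one:
\begin{enumerate}
\item one clique of any size $n>N_d$;
\item two cliques of size $2d+2$ with a separator of size $2d+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We exhibit isolated words with sum zero.

(1) Index the variables by the edges of a connected multigraph with four or five vertices, and let $a_v$ be the set of edges at $v$. These words sum to zero, no three of them do, and their span consists of the cuts. They are isolated if all degrees are at most $2d$ and every pair of vertices has a cut of size greater than $2d$.

For $d=2$, take $K_5$ minus an edge. It has $9$ edges, its degrees are $3$ and $4$, and its pairs have cuts of size $5$ or $6$.

For $d\ge3$, take $K_4$ and give its three perfect matchings the total multiplicities $d$, $d+1$, $d+1$. Split each total as evenly as possible between the two edges of the matching. There are $3d+2$ edges. The degrees are at most $\lceil d/2\rceil+2\lceil(d+1)/2\rceil\le2d$. The cut of a pair consists of two matchings, so it has at least $2d+1$ edges.

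For larger $n$, add variables that do not occur in $f$.

(2) Let $S$ be the disjoint union of sets $P,P'$ of sizes $d,d+1$. Take the cliques $S\cup\{u\}$ and $S\cup\{v\}$, and the words
\[
P\cup\{u\},\quad P'\cup\{u\},\quad P\cup\{v\},\quad P'\cup\{v\}.
\]
Their weights are at most $d+2\le2d$. The other nonzero words of their span are $S$, $\{u,v\}$ and $S\cup\{u,v\}$. The first has weight $2d+1$ and the other two lie in no clique.
\end{proof}

\begin{remark}\label{rm-allk}
These solutions remain optimal at every sparse order, for every chordal extension, and after adding the order-one moment matrices as in \cite[Section~4.3]{WMLM}. Indeed, they are feasible for all these relaxations. In each of them the diagonals of the localizing matrices force $y_{2\beta}=1$, so that $|y_{a_i}|\le1$. The blocks of these relaxations lie within the stabilized ones, apart from the added order-one matrices.

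For $K_5$ minus an edge with $|c_i|=1$, the bound is $-5$ and the minimum is at least $-3$. The order-one moment matrix is the identity, all of whose blocks have rank one. So the criterion of \cite[Section~4.3]{WMLM} accepts a wrong value. By Lemma~\ref{lm-isolated}, this persists when the five coefficients are perturbed.
\end{remark}

\begin{example}[quadratic data]
The same criterion fails for quadratically constrained quadratic problems. Take a $\pm1$ variable for each edge of the Petersen graph, and one more $\pm1$ variable $w$. Fix a vertex $v_0$ and an edge $e_0$ at $v_0$. At each vertex, with edges $e,e',e''$, impose $x_e=x_{e'}x_{e''}$, but at $v_0$ write $w$ in place of $x_{e_0}$. The all-ones point is feasible, and multiplying the constraints gives $wx_{e_0}=1$. So the minimum of $wx_{e_0}$ is $1$.

We apply the construction of \cite{Gri01} with $d=2$. Let $E$ consist of the cuts of the vertex sets $U$ with $|U|\le2$, with the sign $-1$ exactly when $v_0\in U$. A set of three or four vertices induces a forest, so its cut has at least five edges. Hence this is a closed signing. Put $y_\alpha=\varepsilon(\bar\alpha)$ if $\bar\alpha\in E$ and $y_\alpha=0$ otherwise, and substitute $w=-x_{e_0}$.

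By closedness, the dense moment matrix of order two is a direct sum of PSD rank-one matrices, and all localizing matrices vanish. Thus $\y$ is optimal, with the value $-1$. Its order-one moment matrix is the identity apart from one block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.
\end{example}

\section{Blocks of higher rank}\label{sec-high}
\subsection{A rank test for binary problems}
\begin{lemma}\label{lm-key}
Let $C\subseteq\F_2^n$ be a subspace, $\varphi:C\to\R$, and $e\ge R(n,r+2)$. Suppose that for every $z\in\F_2^n$ the matrix $(\varphi(a\oplus b))_{a,b\in C\cap B(z,e)}$ is PSD of rank at most $r$. Then $\varphi$ is a nonnegative combination of at most $r$ characters of $C$.
\end{lemma}
\begin{proof}
Let $\Phi=(\varphi(a\oplus b))_{a,b\in C}$. Any $r+2$ words lie in a ball of radius $e$. So every principal submatrix of $\Phi$ of size at most $r+2$ is PSD of rank at most $r$.

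Take an inclusion-maximal set $T\subseteq C$ for which $\Phi[T]$ is positive definite. Then $|T|\le r$. For $a,b\notin T$, the matrix $\Phi[T\cup\{a,b\}]$ is PSD, and hence so is the Schur complement of $\Phi[T]$ in it. By maximality this complement has zero diagonal, so it is zero. Therefore the Schur complement of $\Phi[T]$ in $\Phi$ vanishes, and $\Phi$ is PSD of rank $|T|$. Finally, the eigenvalues of $\Phi$ are $|C|$ times the coefficients of $\varphi$ in the basis of characters.
\end{proof}

We use two elementary facts about measures. First, let $\chi$ be a character of $C$. Under the uniform measure on
\[
O_\chi:=\{s\in\{\pm1\}^n:s^a=\chi(a)\text{ for all }a\in C\},
\]
the mean of $s^a$ is $\chi(a)$ for $a\in C$ and $0$ otherwise.

Second, let $\mu_l$ be finitely supported probability measures on $\R^{I_l}$. Suppose that each $\mu_l$, $l\ge2$, has the same marginal on $S_l$ as an earlier $\mu_{l'}$ with $S_l\subseteq I_{l'}$. Then they can be \emph{glued} to one measure with marginals $\mu_l$, as in \cite{Las06}: draw the new coordinates of each clique from $\mu_l$, conditioned on the coordinates in $S_l$.

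\begin{theorem}\label{thm-binary}
Consider a binary problem and let $d\ge R(\omega,r+2)$. Every feasible solution of \eqref{eq-relax} of block rank at most $r$ consists of the moments of a probability measure on the $\pm1$ points. If such a solution is optimal, then the relaxation is exact.
\end{theorem}
\begin{proof}
We have $\omega\le2d$, so each $E_l$ is a subspace. By Section~\ref{sec-binary}, Lemma~\ref{lm-key} applies to $a\mapsto y_a$ on $E_l$. Hence a mixture $\mu_l$ of uniform measures on at most $r$ sets $O_\chi$ has the moments $y_a$ for all $a\in\F_2^{I_l}$. These moments determine the marginals on the separators, so the $\mu_l$ can be glued to a measure $\mu$. Then $L_\y(f)=\int f\,d\mu\ge\rho^*$.
\end{proof}

\subsection{Lower bounds from covering codes}
\begin{proposition}\label{prop-code}
Let $C\subseteq\F_2^n$ be a subspace with $\rad(C)>d$ whose words have weight at most $2d$. Consider the binary problem with one clique and $f=\sum_{a\in C}\x^a$. Then the relaxation is not exact, and all its optimal solutions have block rank at most $|C|-2$.
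\end{proposition}
\begin{proof}
Put $h=|C|$. Two words at distance at most $2d$ lie in a ball of radius $d$, so $h\ge4$. The polynomial $f$ takes the values $0$ and $h$, so $\rho^*=0$. We have $E_1=C$, and every reduced block is of the form $(y_{a\oplus b})_{a,b\in T}$ with $T\subsetneq C$.

Put $y_a=-1/(h-2)$ for $0\ne a\in C$. The least eigenvalue of the block of $T$ is $1-(|T|-1)/(h-2)\ge0$. Hence this solution is feasible and
\[
\rho_d\le1-\frac{h-1}{h-2}=-\frac1{h-2}<0.
\]

Now let $\y$ be any optimal solution; one exists by compactness. Only blocks with $|T|=h-1$ could have rank greater than $h-2$. The entries of such a block sum to $(h-2)L_\y(f)+1\le0$. Since the block is PSD, it is singular.
\end{proof}

\begin{example}\label{ex-two}
(a) For $n\ge2d$, let $C$ be spanned by $\{1\}$ and $\{2,\dots,2d\}$. Every center is at distance at least $1+d$ from some word of $C$. So block rank two fails for $f=(1+x_1)(1+x_2\cdots x_{2d})$.

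(b) For $n=3h$, repeat each coordinate of $\{000,110,101,011\}$ exactly $h$ times. The four words have mean distance $n/2$ from every center. So block rank two fails for one objective of degree $2n/3$ at all orders $d\ge2$ with $n/3\le d<n/2$.
\end{example}

\subsection{The thresholds}
Let $r^*(n,d)$ be the least block rank of an optimal solution of an inexact relaxation \eqref{eq-relax}, over all binary problems with one clique of size $n$. Define $r^*_{\rm cs}(n,d)$ in the same way over all binary problems with cliques of size at most $n$. Both are $\infty$ if all these relaxations are exact.

\begin{theorem}\label{thm-main}
Let $d\ge2$. For $n\ge2d$,
\[
r^*(n,d)=\begin{cases}2,&n\le N_d,\\1,&n>N_d,\end{cases}
\qquad
r^*_{\rm cs}(n,d)=\begin{cases}2,&n\le2d+1,\\1,&n>2d+1.\end{cases}
\]
For $d<n\le2d$,
\[
\kappa(n,d)-2\ \le\ r^*_{\rm cs}(n,d)\ \le\ r^*(n,d)\ \le\ \kappa_{\rm lin}(n,d)-2.
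\]
\end{theorem}
\begin{proof}
For $n\ge2d$, combine Theorems~\ref{thm-one} and~\ref{thm-one-sharp} with Example~\ref{ex-two}(a). Here maximal cliques of size at most $2d+1$ have separators of size at most $2d$. For $d<n\le2d$, the lower bound follows from Theorem~\ref{thm-binary} and \eqref{eq-cover}, and the upper bound from Proposition~\ref{prop-code}.
\end{proof}

The two bounds agree whenever some optimal covering code is linear, in particular for perfect linear codes. Thus $r^*(n,n-1)=2^n-2$. The Hamming code gives $r^*(7,5)=14$ and the Golay code gives $r^*(23,19)=4094$. At the order $d=2$, used in most experiments of \cite{WMLM}, the answer is complete: $r^*(n,2)$ equals $6$ for $n=3$, equals $2$ for $4\le n\le8$, and equals $1$ for $n\ge9$.

Let $d^*(n,r)$ be the least $d'\ge2$ such that $r^*(n,d)>r$ for all $d\ge d'$. Define $d^*_{\rm cs}(n,r)$ likewise.

\begin{corollary}\label{cor-order}
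For $n\ge9$ one has $d^*(n,1)=\lceil(n-1)/3\rceil$ and $d^*_{\rm cs}(n,1)=\lceil(n-1)/2\rceil$. There are absolute constants $c,c'>0$ such that, for $n\ge4$ and $2\le r\le2^n$,
\[
\frac n2+c\,\Delta(n,r)\ \le\ d^*(n,r)\ \le\ d^*_{\rm cs}(n,r)\ \le\ \frac n2+c'\Delta(n,r).
\]
\end{corollary}
\begin{proof}
The case $r=1$ follows from Theorems~\ref{thm-one} and~\ref{thm-one-sharp}. For $r\ge2$, the upper bound follows from Theorem~\ref{thm-binary} and \eqref{eq-spencer}.

Example~\ref{ex-two}(a) gives $d^*(n,r)\ge(n+1)/2$. So for the lower bound we may assume that $\Delta:=\Delta(n,r)$ exceeds a large constant. It suffices to find a subspace $C$ with $|C|\le r$ and $\rad(C)\ge n/2+\Omega(\Delta)$. Indeed, Proposition~\ref{prop-code} then applies with $d=\rad(C)-1\ge n/2$. Let $M$ be a large absolute constant.

\emph{Case $r\ge Mn$.} We use the greedy construction of linear covering codes \cite{Coh83}. For $0\le t\le n/8$, let $\theta$ be the fraction of words of weight greater than $n/2+t$. The standard lower bound on binomial tails gives $\theta\ge c_1\exp(-c_2t^2/n)$ with absolute constants $c_1,c_2>0$. Take $t$ to be a small constant multiple of $\Delta$, so that $t\le n/8$ and $\theta\ge c_1\sqrt{n/(2r)}$.

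For a subspace $C$, let $U$ be the set of centers within distance $n/2+t$ of all its words. For $C=\{0\}$ its density is $1-\theta$. Adding a generator $a$ replaces $U$ by $U\cap(U\oplus a)$. The mean density of this set over all $a$ is the square of the density of $U$. So after $k$ suitable steps the density is at most $(1-\theta)^{2^k}$, and $U$ is empty once $2^k\ge n/\theta$. We obtain $\rad(C)>n/2+t$ with $|C|\le2n/\theta\le r$, provided that $M\ge8/c_1^2$.

\emph{Case $r\le Mn$.} Let $h=2^k$ be the largest power of two with $h\le\min\{n,r/2\}$. Then $\Delta=O(\sqrt h)$. In $\pm1$ notation, let $C$ consist of the $2h$ vectors $\pm(\chi(i))_{i\in\F_2^k}$, where $\chi$ is a character. This is the first-order Reed--Muller code. Repeat the coordinate $i=0$ until the length is $n$.

The inner products of a center with the words of $C$ have the form $\pm\sum_iw_i\chi(i)$, where $w_i=\pm1$ for $i\ne0$. By Parseval's identity, one of them is at most $-\sqrt{h-1}$. Hence $\rad(C)\ge n/2+\sqrt{h-1}/2$.
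\end{proof}

\subsection{A rank test for general POPs}
We need the flat extension theorem of Curto and Fialkow \cite{CF96}. It states that if a moment matrix $M_\tau$ is PSD and $\rank M_\tau=\rank M_{\tau-1}=h$, then its entries are the moments of a measure with exactly $h$ atoms. We also need a standard property of kernels.

\begin{lemma}\label{lm-kernel}
Let $L$ be a linear functional that is nonnegative on squares of polynomials of degree at most $d$. If $\deg q\le d$ and $L(q^2)=0$, then $L(qu)=0$ whenever $\deg(qu)\le2d-1$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $L(qu)=0$ for $\deg u\le d$. If $\deg q\le d-2$, it follows that $L((x_iq)^2)=L(q\cdot x_i^2q)=0$. By induction, $L((qv)^2)=0$ for all monomials $v$ with $\deg(qv)\le d-1$. Apply the Cauchy--Schwarz inequality once more.
\end{proof}

\begin{theorem}\label{thm-real}
Consider any POP, and suppose that
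\[
d\ge R(\omega,r+2)+3r+d_\K\qquad\text{and}\qquad2d\ge\deg f+2r.
\]
If an optimal solution $\y$ of \eqref{eq-relax} has block rank at most $r$, then the relaxation is exact. Moreover, its entries of degree at most $2d-2r+1$ are the moments of a finitely supported probability measure on global minimizers.
\end{theorem}
\begin{proof}
Put $e=R(\omega,r+2)\ge\omega/2$ and $D=2d-2r+1$. Fix a clique $I=I_l$ and let $L$ be the restriction of $L_\y$ to it. By Lemma~\ref{lm-parity}, $E_l$ is a subspace.

\emph{Step 1: the absolute values.} The sequence $(y_{2\delta})_\delta$ has moment matrices $M_0,\dots,M_r$ in the variables $z_i=x_i^2$. They are principal submatrices of the block of $0$, so their ranks lie between $1$ and $r$. Hence $\rank M_\tau=\rank M_{\tau-1}=h\le r$ for some $1\le\tau\le r$. Let $z^{(1)},\dots,z^{(h)}$ be the atoms given by the flat extension theorem. As $\rank M_{\tau-1}=h$, there are polynomials $\pi_\nu$ of degree at most $\tau-1$ that equal $1$ at $z^{(\nu)}$ and $0$ at the other atoms. Put
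\[
P_\nu(\x):=\pi_\nu\big((x_i^2)_{i\in I}\big),\qquad L_\nu(u):=L(P_\nu u)\quad(\deg u\le D).
\]
Then $\deg P_\nu\le2r-2$ and $L_\nu(1)>0$.

The polynomials $1-\sum_\nu\pi_\nu$ and $\pi_\nu\cdot(z_i-z_i^{(\nu)})$ have degree at most $\tau$ and vanish at all atoms. So $L$ vanishes on their squares after the substitution $z_i=x_i^2$. Lemma~\ref{lm-kernel} gives $L=\sum_\nu L_\nu$ up to degree $D$, and
\begin{equation}\label{eq-reduce}
L_\nu(x_i^2u)=z_i^{(\nu)}L_\nu(u)\qquad(\deg u\le D-2).
\end{equation}
Applying \eqref{eq-reduce} repeatedly to the terms of $P_\nu$, we get
\begin{equation}\label{eq-square}
L(P_\nu^2u)=L_\nu(u)\qquad(\deg u\le2e+2d_\K).
\end{equation}
In particular, $L_\nu(q^2)\ge0$ for $\deg q\le e$.

\emph{Step 2: the signs.} Fix $\nu$. Since $L_\nu(x_i^2)\ge0$, we can write $z_i^{(\nu)}=t_i^2$ with $t_i\ge0$. Let $Z=\{i:t_i>0\}$ and $C=E_l\cap\F_2^Z$. Every word $a$ is a disjoint union of two words of weight at most $e$. So the Cauchy--Schwarz inequality and \eqref{eq-reduce} give $|L_\nu(\x^a)|\le t^aL_\nu(1)$. Also $L_\nu(\x^a)=0$ for $a\notin E_l$, by Lemma~\ref{lm-parity}. Thus $L_\nu(\x^a)=0$ for $a\notin C$.

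For $a\in\F_2^Z$ put $m_a:=\x^a/t^a$, and for $a\in C$ put $\varphi(a):=L_\nu(m_a)$. Let $c\in\F_2^Z$ and $a,b\in C\cap B(c,e)$. By \eqref{eq-reduce} and \eqref{eq-square},
\[
L\big(P_\nu m_{a\oplus c}\cdot P_\nu m_{b\oplus c}\big)=\varphi(a\oplus b).
\]
For fixed $c$, all monomials of the polynomials $P_\nu m_{a\oplus c}$ have degree at most $d$ and lie in one block, by Lemma~\ref{lm-parity}. Hence Lemma~\ref{lm-key} applies, and $\varphi=\sum_\chi\lambda_\chi\chi$ with at most $r$ terms, all with $\lambda_\chi>0$. By \eqref{eq-reduce}, up to degree $D$ the functional $L_\nu$ is represented by the measure that spreads the mass $\lambda_\chi$ uniformly over
\[
X_\chi:=\{\x\in\R^I: x_i=s_it_i\ (i\in Z),\ \ x_i=0\ (i\notin Z),\ \ s\in O_\chi\}.
\]

\emph{Step 3: feasibility.} Let $g_j$ be assigned to $I$. The parities of its terms lie in $E_l$, so $g_j$ is constant on each $X_\chi$. Fix one of the characters $\chi$ that occur. Distinct characters are linearly independent. So there are a set $T\subseteq C$ with $|T|\le r$ and numbers $b_a$ such that $\sum_{a\in T}b_a\chi'(a)$ equals $1$ for $\chi'=\chi$ and $0$ for the other characters $\chi'$ that occur.

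Choose $c\in\F_2^Z$ with $T\subseteq B(c,e)$ and put $q=\sum_{a\in T}b_am_{a\oplus c}$. Then $q^2$ equals $1$ on $X_\chi$ and $0$ on the other sets $X_{\chi'}$. Since $\deg(P_\nu q)\le d-d_j$, we obtain from \eqref{eq-square}
\[
0\le L(g_jP_\nu^2q^2)=L_\nu(g_jq^2)=\lambda_\chi\,g_j(X_\chi).
\]
Summing the measures of Step 2 over $\nu$ gives a probability measure $\mu_l$. It represents $L$ up to degree $D$, and its support satisfies the constraints assigned to $I_l$.

\emph{Step 4: gluing.} Let $S_l\subseteq I_{l'}$, and let $X$ be the union of the supports of the marginals of $\mu_l$ and $\mu_{l'}$ on $S_l$. The vector $(x_i^2)_i$ takes at most $2r$ values on $X$. For $\xi\in X$, multiply at most $2r-1$ suitable factors $x_i^2-\text{const}$ with the factors $x_i+\xi_i$ for $\xi_i\ne0$. This gives a polynomial that vanishes on $X\setminus\{\xi\}$ but not at $\xi$. Its degree is at most $4r-2+\omega\le D$. Hence the two marginals coincide.

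The glued measure $\mu$ is supported in $\K$. As $\deg f\le D$, we have $\int f\,d\mu=\rho_d\le\rho^*$. So equality holds, and every point of the support is a minimizer.
\end{proof}

\begin{remark}
By \eqref{eq-spencer}, the first condition holds for $d\ge\omega/2+3r+O(\sqrt r)+d_\K$. For fixed $r\ge2$, Example~\ref{ex-two}(b) shows that $\omega/2$ cannot be replaced by $c\,\omega$ with $c<1/2$. In that example $d_\K=1$, and the second condition holds for $d=\lceil n/2\rceil-1$ and large $n$.
\end{remark}

\subsection{Hardness at a fixed order}
Suppose that all optimal solutions have block rank one. Under the assumptions of Proposition~\ref{prop-extract}, Gaussian elimination then decides exactness and finds a minimizer, whatever the clique sizes. There is no efficient analogue for rank two unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop-hard}
Fix $d\ge2$. Consider problems in $\pm1$ variables with additional inequality constraints, for which all feasible solutions of \eqref{eq-relax} have block rank at most two. Given such a problem and an optimal solution, it is NP-hard to decide exactness. It is also NP-hard to find a minimizer under the promise of exactness.
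\end{proposition}
\begin{proof}
Take a 3-CNF formula in $h$ variables with three distinct variables per clause. Let $m_0,\dots,m_h$ be squarefree monomials of degree $2d$ in disjoint sets of $\pm1$ variables, all placed in one clique. Minimize $m_0$ subject to one constraint
\[
\pm m_i\pm m_j\pm m_k+m_0+2\ge0
\]
per clause, with the signs of its literals. Then $\rho^*=-1$ if the formula is satisfiable, and $\rho^*=1$ otherwise. In the first case every minimizer yields a satisfying assignment.

The exponents of the $m_i$ are isolated. As in Lemma~\ref{lm-isolated}, the reduced blocks have size at most two and only require $|L_\y(m_i)|\le1$. The localizing matrices of the clause constraints are scalars. So $L_\y(m_0)=-1$ and $L_\y(m_i)=0$ for $i\ge1$ define an optimal solution, and $\rho_d=-1$.
\end{proof}

\section{Discussion and conclusions}\label{sec-conc}
A test that only looks at the block rank of a CS-TSSOS solution needs a relaxation order proportional to the clique size. For binary problems we have found this order exactly in rank one, and up to a constant factor in the second-order term in every higher rank. In practice, rank-one blocks should be followed by the inexpensive system \eqref{eq-sign}. At $d=2$ they can be misleading as soon as a clique has nine variables or a separator has five.

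Three questions remain.

1) Theorem~\ref{thm-main} leaves a gap when nonlinear covering codes are smaller than linear ones. Which bound is attained in that case?

2) Our extremal objectives have degree proportional to $d$. For data of fixed degree at least three, a linear order is still necessary \cite{Gri01,Sch08}, but we do not determine its constant.

3) The binary examples force an additive term of order $\sqrt r$ in Theorem~\ref{thm-real} when $r\le\omega$, whereas the proof uses a term of order $r$. We have not determined the optimal dependence on $r$ for real variables.

\begin{thebibliography}{WMLM20}
\bibitem[Ble12]{Ble12} G.~Blekherman. Nonnegative polynomials and sums of squares. \emph{J. Amer. Math. Soc.} 25, 2012.
\bibitem[Ble15]{Ble15} G.~Blekherman. Positive Gorenstein ideals. \emph{Proc. Amer. Math. Soc.} 143, 2015.
\bibitem[CF96]{CF96} R.~E. Curto and L.~A. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119, 1996.
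\bibitem[CHLL97]{CHLL} G.~Cohen, I.~Honkala, S.~Litsyn and A.~Lobstein. \emph{Covering Codes}. North-Holland, 1997.
\bibitem[Coh83]{Coh83} G.~Cohen. A nonconstructive upper bound on covering radius. \emph{IEEE Trans. Inform. Theory} 29, 1983.
\bibitem[FF25]{FF25} G.~Fantuzzi and F.~Fuentes. Finite convergence and minimizer extraction in moment relaxations with correlative sparsity. arXiv:2502.01410.
\bibitem[FSP16]{FSP16} H.~Fawzi, J.~Saunderson and P.~A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. \emph{Math. Program.} 160, 2016.
\bibitem[Gri01]{Gri01} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
\bibitem[HL05]{HL05} D.~Henrion and J.~B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In \emph{Positive Polynomials in Control}, Springer, 2005.
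\bibitem[Las01]{Las01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.
\bibitem[Las06]{Las06} J.~B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.} 17, 2006.
\bibitem[NQTZ24]{NQTZ} J.~Nie, Z.~Qu, X.~Tang and L.~Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882.
\bibitem[Sch08]{Sch08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{Proc. FOCS}, 2008.
\bibitem[Spe85]{Spe85} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem[STKI17]{STKI} S.~Sakaue, A.~Takeda, S.~Kim and N.~Ito. Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems. \emph{SIAM J. Optim.} 27, 2017.
\bibitem[Sun26]{Sun26} H.~Sun. Global extendability of local atoms in sparse moment relaxations. arXiv:2610.17371.
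\bibitem[WMLM20]{WMLM} J.~Wang, V.~Magron, J.~B. Lasserre and N.~H.~A. Mai. CS-TSSOS: Correlative and term sparsity for large-scale polynomial optimization. arXiv:2005.02828.
\end{thebibliography}
\end{document}
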